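# The Product Converse for Concatenated Polar Codes: Counterexamples and a Sharp Correction for the BEC

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polar transform of depth $\lambda$ with $2^\lambda$ outer codes is considered, under multistage decoding with maximum-likelihood outer decoders. The converse bounds of Goldin and Burshtein for this scheme rest on the inequality $P_e\ge\Pi$, where $P_e$ is the frame error rate and $\Pi$ is the error rate that independent stages would have. It is shown that this inequality fails on every binary memoryless symmetric (BMS) channel with capacity strictly between 0 and 1, even after $\Pi$ is minimized over the outer codes. For the binary erasure channel (BEC), the largest possible failure is determined up to a constant: $\Pi-C\Pi^{3/2}\le P_e\le\Pi$, and the exponent $3/2$ cannot be increased. The constant $C$ does not depend on the erasure probability, the depth, the blocklength or the outer codes. No such bound holds uniformly over BMS channels. On a binary symmetric channel (BSC) whose crossover probability decreases with $\lambda$, long outer codes beat the minimized product by a factor of order $\lambda$.

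## I. Introduction

Polar codes [1] achieve the capacity of BMS channels, and at moderate blocklengths they can be strengthened by outer codes [2], [3]. In the scheme considered here, binary outer codes $A_0,\dots,A_{2^\lambda-1}$ of length $N_1$ supply the inputs of $N_1$ polar transforms of length $2^\lambda$. The blocklength is $N=N_12^\lambda$, and the code $A_i$ sees the $i$th sub-channel $W_i$. The receiver decodes $A_0,A_1,\dots$ in turn, each by maximum likelihood (ML) for its sub-channel, given the earlier decisions. All our results concern this decoder.

Goldin and Burshtein [4] derived error exponents, a normal approximation and converse bounds for the scheme. Let $P_i$ be the ML error probability of $A_i$ over $W_i$, and let

$$\Pi\triangleq 1-\prod_i(1-P_i).$$

Both converse bounds [4, Sections IV-C and IV-D] begin by bounding the frame error rate $P_e$ from below by a product of this form. However, all stages see the same noise, so their errors may coincide. The only immediate lower bound is $\max_iP_i$, which can be smaller than $\Pi$ by a factor of almost $2^\lambda$. This raises the question of how much can be gained by choosing outer codes that tend to fail together.

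We show that the product is not a converse, and that the gain depends strongly on the channel. On the BEC, for arbitrary outer codes,

$$\Pi-\min\{0.385\lambda,\,C\}\,\Pi^{3/2}\ \le\ P_e\ \le\ \Pi ,$$

where $C$ is an absolute constant, and the order $\Pi^{3/2}$ is attained. On a BSC with crossover probability $\lambda^{-8}2^{-\lambda}$, for large $\lambda$ and $N_1$, there are rates below capacity at which every choice of outer codes has $\Pi>0.99$, while some choice has $P_e<0.01$.

As a small example, take the BEC with erasure probability $0.1$, $\lambda=1$, $N_1=2$ and rate $3/4$. The converse of [4] asserts that $P_e\ge0.0278$. With $A_0=\{00,11\}$ and $A_1=\{0,1\}^2$, the actual value is $0.0271$. The corrected converse gives $0.0260$.

The dependence between stages has been studied for ordinary polar codes, that is, for $N_1=1$. Mori and Tanaka [5] and Shuval and Tal [6] compute lower bounds for a given code from the joint laws of pairs of sub-channels. Liu et al. [7] observe numerically that the product is inaccurate at high error rates. The closest work is that of Bastani Parizi and Telatar [8]. They prove that on the BEC the erasures of two sub-channels have correlation at most $1/3$, and that the union bound is asymptotically tight for standard polar codes at a fixed rate below capacity. Our BEC bound holds at every length and rate, allows arbitrary outer codes, and has an error term of optimal order. Its main ingredient is a sharp hypercontractive inequality for one polarization step, which we have not seen elsewhere.

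Section II fixes the notation. Section III proves the bound for the BEC and its sharpness. Section IV treats long outer codes over general BMS channels and gives the BSC example. Section V contains a numerical comparison, and Section VI concludes the paper.

## II. Background and Notation

We write $\bar x=1-x$. Logarithms denoted by $\log$ are binary, $Q$ is the Gaussian tail function, and $\|f\|_p=(\mathbb E|f|^p)^{1/p}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

The messages of the outer codes are independent and uniform, and ties are broken uniformly and independently. Let $\mathcal E_i$ be the event that stage $i$ errs when a genie supplies the earlier codewords. Then $P_e=\Pr(\bigcup_i\mathcal E_i)$.

Multiply each log-likelihood ratio (LLR) of the genie-aided decoder by $(-1)^u$, where $u$ is the bit it refers to. The resulting channel LLRs are i.i.d., with a law that does not depend on the codeword. One polarization step acts on disjoint pairs by

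$$L^+=L+L',\qquad \tanh\frac{L^-}2=\tanh\frac L2\,\tanh\frac{L'}2. \tag{1}$$

In particular, $\Pr(\mathcal E_i)=P_i$. Given $W,\lambda,N_1$ and a rate $R$ with $NR$ an integer, let $P_e^*$ and $\Pi^*$ be the minima of $P_e$ and $\Pi$ over all outer codes with $\prod_i|A_i|=2^{NR}$.

We use two published inequalities.

*Harris' inequality* [9]. Two bounded increasing functions of independent real random variables have nonnegative covariance.

*Biased hypercontractivity* [10, Chapter 10]. Let $Y_j$ be i.i.d. Bernoulli$(z)$, let $w=z\bar z$, and write $g=\sum_S\hat g(S)\prod_{j\in S}\big((Y_j-z)/\sqrt w\big)$. For $1<p\le2$,

$$\sum_S\big[(p-1)w^{2/p-1}\big]^{|S|}\,\hat g(S)^2\le\|g\|_p^2. \tag{2}$$

The statement in [10] has $\min(z,\bar z)$ in place of $w$, and is slightly stronger.

## III. Bounds for the BEC

Let $W$ be a BEC with erasure probability in $(0,1)$. The sign sequences of length at most $\lambda$ form a binary tree whose leaves are the stages. A node $v$ of height $k$ (its distance from the leaves) carries a vector $X_v$ of $N_12^k$ i.i.d. erasure indicators with mean $z_v$. The vectors $X_{v-}$ and $X_{v+}$ are the OR and the AND of consecutive disjoint pairs of $X_v$.

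Given all the erasures, the events $\mathcal E_i$ are independent. The conditional probability of $\mathcal E_i$ is

$$f_i(X_i)=1-\frac{|\text{projection of }A_i\text{ on the unerased positions}|}{|A_i|},$$

which is increasing in $X_i$ whether or not $A_i$ is linear. We may therefore write

$$\mathcal E_i=\{\zeta_i>1-f_i(X_i)\}, \tag{3}$$

with independent uniform variables $\zeta_i\in[0,1]$. The lemmas below use only (3) and the fact that each $f_i$ is increasing with values in $[0,1]$.

Let $B_v$ be the union of the $\mathcal E_i$ below $v$, and let $s_v$ be the sum of the corresponding $P_i$. The conditional probability $g_v$ of $B_v$ given the erasures is a function of $X_v$, and $\mathbb Eg_v\le s_v$. For an internal node, define

$$\gamma_v\triangleq\Pr(B_{v-}\cap B_{v+})-\Pr(B_{v-})\Pr(B_{v+}).$$

Harris' inequality gives $\gamma_v\ge0$. Since $\Pr(B_v^c)=\Pr(B_{v-}^c)\Pr(B_{v+}^c)+\gamma_v$, induction on the height yields

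$$0\le\Pi-P_e\le\sum_v\gamma_v. \tag{4}$$

Thus on the BEC the product is an upper bound on $P_e$. To obtain a lower bound, we first consider one polarization step.

**Lemma 1.** *Let $U_j$ and $Y_j$ be the OR and the AND of the $j$th of $n$ disjoint pairs of i.i.d. Bernoulli$(z)$ bits, $0<z<1$. Let $\tau=\frac12\ln(\bar z/z)$ and*

$$\alpha=\frac34+\frac{\ln\cosh\tau}{4\tau},\qquad \beta=\frac34-\frac{\ln\cosh\tau}{4\tau},$$

*with $\alpha=\beta=3/4$ when $\tau=0$. Then for all nonnegative $f,g$,*

$$\mathbb E\big[f(U_1,\dots,U_n)\,g(Y_1,\dots,Y_n)\big]\le\|f\|_{1/\alpha}\,\|g\|_{1/\beta}.$$

The proof is given in Appendix A. Note that $\alpha+\beta=3/2$ and $\alpha,\beta\in(1/2,1)$ for every $z$. Applying the lemma to $g_{v-}$ and $g_{v+}$, which take values in $[0,1]$, gives

$$\gamma_v\le\Pr(B_{v-}\cap B_{v+})\le s_{v-}^\alpha s_{v+}^\beta\le0.385\,s_v^{3/2}. \tag{5}$$

The last step holds because $x^\alpha\bar x^\beta\le\max(x\sqrt{\bar x},\bar x\sqrt x)\le2/(3\sqrt3)$ on $[0,1]$.

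Summing (5) over the tree costs a factor of $\lambda$. The next two lemmas remove this factor, by showing that nodes far from the leaves contribute little.

**Lemma 2.** *There is an absolute constant $\theta\in(0,1)$ such that every node $v$ of height $k\ge1$ satisfies $\gamma_v\le C\theta^ks_v$.*

**Lemma 3.** *Every node $v$ of height $k\ge1$ with $s_v\le1$ satisfies $\gamma_v\le Ce^{-c\sqrt k}s_v^{3/2}$.*

These lemmas are proved in Appendices B and C.

**Theorem 1.** *There are absolute constants $C,c>0$ such that the following hold for every BEC, all $\lambda$ and $N_1$, and all outer codes. Let $C_\lambda=\min\{0.385\lambda,C\}$.*

*(a) For every $\epsilon\in[0,\Pi]$, and in particular for $\epsilon=\Pi$,*

$$\epsilon-C_\lambda\,\epsilon^{3/2}\le P_e\le\Pi .$$

*(b) With $P_{\max}=\max_iP_i$, we have $P_e\ge(1-CP_{\max}^{\,c})\,\Pi$.*

Part (b) shows that the product is accurate even at large frame error rates, provided that each single stage is reliable.

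*Proof.* The upper bound is (4). Let $S=\sum_iP_i\ge\Pi$. Multiplying all the $f_i$ in (3) by a common factor in $[0,1]$ shrinks the events and can give $S$ any smaller value. We call this thinning. It preserves the assumptions of the lemmas.

For (a), thin until $S=\epsilon\le1$. Repeated use of $\Pr(B_v)=\Pr(B_{v-})+\Pr(B_{v+})-\Pr(B_{v-}\cap B_{v+})$ for the thinned events gives

$$\epsilon-P_e\le\sum_v\Pr(B_{v-}\cap B_{v+}). \tag{6}$$

At each height $\sum_vs_v=\epsilon$, so $\sum_vs_v^{3/2}\le\epsilon^{3/2}$. By (5), the right side of (6) is at most $0.385\lambda\epsilon^{3/2}$. By Lemma 3, it is also at most

$$\sum_vs_{v-}s_{v+}+\sum_v\gamma_v\le\frac{\epsilon^2}2+C\epsilon^{3/2}\sum_{k\ge1}e^{-c\sqrt k}\le C\epsilon^{3/2}.$$

For (b), we may assume $P_{\max}>0$. A node of height $k$ has $s_v\le2^kP_{\max}$. Hence (4), (5) and Lemma 2 give

$$\Pi-P_e\le S\sum_{k\ge1}\min\big\{C\theta^k,\sqrt{2^kP_{\max}}\big\}\le CP_{\max}^{\,c}\,S, \tag{7}$$

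where the sum is split at $k=\frac12\log(1/P_{\max})$. Let $M=1+\ln(1/P_{\max})$, and note that $\Pi\ge1-e^{-S}\ge\frac12\min(S,1)$.

If $S\le M$, then $S\le2M\Pi$, and (7) gives the claim with a smaller $c$. If $S>M$, then $\Pi\ge1/2$. Thinning to $S=M$ and applying (7) gives $1-P_e\le e^{-M}+CP_{\max}^{\,c}M$, which again gives the claim. ∎

Let $\Pi_c$ be the expression proposed as a converse in [4, Section IV-D]. It is obtained by replacing each $P_i$ by the lower bound of [11, Theorem 38] and minimizing over the rate split. Hence $\Pi_c\le\Pi^*$, and Theorem 1(a) yields the following.

**Corollary 1.** *On the BEC,*

$$P_e^*\ge\Pi_c\big(1-C_\lambda\sqrt{\Pi_c}\big)\qquad\text{and}\qquad\Pi^*\big(1-C_\lambda\sqrt{\Pi^*}\big)\le P_e^*\le\Pi^*.$$

So designing the outer codes jointly improves on the best separate design by a relative amount of at most $C\sqrt{\Pi^*}$. The order of the correction is optimal.

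**Proposition 1.** *For $\lambda=1$, $N_1=2$, $R=3/4$ and erasure probability $z\to0$, we have $\Pi_c=\Pi^*\sim3z^2$ and*

$$P_e^*\le\Pi_c-\big(3^{-3/2}-o(1)\big)\Pi_c^{3/2}.$$

*Proof.* Take $A_0=\{00,11\}$ and $A_1=\{0,1\}^2$. Then

$$P_0=\tfrac12z^2(2-z)^2,\qquad P_1=1-(1-z^2/2)^2 .$$

Both codes meet the bound of [11, Theorem 38] with equality. The other split of the three information bits gives a product of order $z$. Hence $\Pi_c=\Pi^*=\Pi\sim3z^2$ for small $z$.

The event $\mathcal E_0$ requires both outputs of $W^-$ to be erased. Given this, the outputs of $W^+$ are erased independently with probability $z/(2-z)$. Therefore

$$\Pr(\mathcal E_0\cap\mathcal E_1)=P_0\Big[1-\Big(1-\frac z{2(2-z)}\Big)^2\Big]=z^3\Big(1-\frac{5z}8\Big).$$

It follows that $\Pi-P_e=z^3(1-5z/8)-P_0P_1\sim z^3$. ∎

## IV. Long Outer Codes over General Channels

### A. The limiting error probability

Fix $\lambda$ and a BMS channel with $0<I(W)<1$. Let $L_i$ be the LLR of $W_i$ in one inner block, computed by (1), and let $h_i=\log(1+e^{-L_i})$. The mean of $h_i$ is $1-I(W_i)$. Its variance $\sigma_i^2$ is the dispersion $V(W_i)$, which is finite and positive. Let $(\xi_i)$ be a centered Gaussian vector with the covariance matrix of $(h_i)$. Define

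$$P_\infty(b)=1-\sup_{\sum_ib_i=b}\Pr(\xi_i\le b_i\text{ for all }i),\qquad \Pi_\infty(b)=1-\sup_{\sum_ib_i=b}\ \prod_i\Pr(\xi_i\le b_i).$$

The next lemma follows by the usual information spectrum method [12], in the vector form familiar from multi-user problems [13].

**Lemma 4.** *If $N_1\to\infty$ and $NR=NI(W)-b\sqrt{N_1}+o(\sqrt{N_1})$, then $P_e^*\to P_\infty(b)$ and $\Pi^*\to\Pi_\infty(b)$. Linear outer codes attain both limits.*

*Proof.* Let $H_i$ be the sum of $h_i$ over the $N_1$ inner blocks, and let $k_i=\log|A_i|$. The information density of the word sent over $W_i$ is $N_1-H_i$. By the argument of [12, Theorem 4], every code satisfies

$$\Pr\big(\mathcal E_i^c,\ H_i\ge N_1-k_i+\log N_1\big)\le1/N_1. \tag{8}$$

Conversely, at most $2^{H_i}$ binary words are at least as likely as the transmitted one. A given nonzero word lies in a uniformly chosen $k_i$-dimensional subspace with probability at most $2^{k_i-N_1}$. Hence some linear code satisfies

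$$\Pr\big(\mathcal E_i,\ H_i\le N_1-k_i-\log N_1\big)\le1/N_1. \tag{9}$$

The joint law of $(H_i)$ does not depend on the codes. The distribution function of $\big((H_i-\mathbb EH_i)/\sqrt{N_1}\big)_i$ converges to that of $(\xi_i)$. The limit is Lipschitz, so the convergence is uniform.

Put $b_i=(N_1I(W_i)-k_i)/\sqrt{N_1}$, so that $\sum_ib_i\to b$. By (8), uniformly over all codes,

$$1-P_e\le\Pr(\xi_i\le b_i\text{ for all }i)+o(1),\qquad 1-P_i\le\Pr(\xi_i\le b_i)+o(1).$$

By (9), linear codes attain these bounds within $o(1)$. Every fixed vector $(b_i)$ with sum $b$ is approached by admissible integers $k_i$, and the claim follows. ∎

**Corollary 2.** *For $\lambda=1$, every BMS channel with $0<I(W)<1$ and every real $b$, we have $P_\infty(b)<\Pi_\infty(b)$. Hence $P_e^*<\Pi^*$ at the rates of Lemma 4 for all large $N_1$.*

*Proof.* By the chain rule, $\operatorname{Var}(h_0+h_1)=2V(W)$. Arıkan [14, Theorem 1] proved that $V(W^-)+V(W^+)<2V(W)$ whenever $V(W)>0$. So $\xi_0$ and $\xi_1$ are positively correlated. The supremum defining $\Pi_\infty(b)$ is attained, and a bivariate normal distribution function is strictly increasing in the correlation. ∎

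Thus the first step of [4, Section IV-C] also fails on the binary-input Gaussian channel. We make no claim about the final approximate bound there, which is weakened by further steps.

Lemma 4 also shows that the exponent in Theorem 1 is not an effect of short codes. For the BEC with $z=1/2$ and $\lambda=1$, the variances are $3/16$ and the correlation is $1/3$. By symmetry and log-concavity, both suprema are attained at $b_0=b_1$. Writing $b=2\sigma_0t$, the standard bivariate normal tail estimate gives, as $t\to\infty$,

$$\Pi_\infty-P_\infty=\Pr(\xi_0>\sigma_0t,\ \xi_1>\sigma_0t)-Q(t)^2=e^{-(3/4+o(1))t^2}=\Pi_\infty^{3/2+o(1)}.$$

### B. An unbounded gain on the BSC

On a very good BSC, a single flipped bit erases $\lambda$ sub-channels at once. The corresponding stages can then be made to fail together.

**Theorem 2.** *Fix $a>0$, and let $W$ be the BSC with crossover probability $\delta=\lambda^{-8}2^{-\lambda}$. For all large $\lambda$ there is $b=b(\lambda)>0$ such that, as $\lambda\to\infty$,*

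$$P_\infty(b)\le\frac{a+o(1)}\lambda,\qquad\Pi_\infty(b)\ge1-e^{-a}-o(1).$$

*Proof.* Let $\eta=2^\lambda\delta=\lambda^{-8}$. Let $M$ be the number of flips in an inner block, $\chi=\mathbf 1\{M=1\}$, and $\sigma^2=\operatorname{Var}\chi\sim\eta$. Let $\mathcal J$ be the set of the $\lambda$ stages with exactly one plus sign, and let $\mathcal K$ be the set of stages with at least two. We first estimate the three kinds of stages.

Let $i\in\mathcal J$ and suppose that $M=1$. After the initial minus steps, all LLRs have the same magnitude and exactly one is negative. The plus step produces a zero, and the remaining minus steps propagate it. Hence $h_i=1$. For any $M$, the chain rule gives

$$0\le h_i\le\sum_jh_j\le M\log(1/\delta)+2\eta\le2\lambda M+2\eta .$$

Since $\mathbb E[M^2;M\ge2]\le2\,\mathbb E[M(M-1)]\le2\eta^2$, we obtain

$$\|h_i-\chi\|_2\le4\lambda\eta=O(\lambda^{-3}\sigma),\qquad i\in\mathcal J. \tag{10}$$

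The channel $W_0$ is a BSC with crossover probability at most $\eta$. Therefore $\sigma_0\le\sqrt\eta\,\log(1/\eta)=O(\sigma\ln\lambda)$.

For $\mathcal K$ we use the Bhattacharyya parameter $Z=\mathbb Ee^{-L/2}$, which satisfies $Z^+=Z^2$ and $Z^-\le2Z$ [1]. As $\log(1+x)\le Cx^{1/4}$, we have $\sigma_i^2\le CZ(W_i)$. A node of depth $d$ with exactly one plus sign has $Z\le2^{d+1}\delta$. So a node of height $k$ reached by a second plus step has $\sqrt Z\le2^{-k}\eta$, and there are at most $\lambda$ such nodes for each $k$. Below such a node, each step multiplies the sum of $\sqrt Z$ by at most $\sqrt2+\eta\le3/2$. Hence

$$\sum_{i\in\mathcal K}\sigma_i\le C\lambda\eta\sum_{k\ge0}(3/4)^k=O(\lambda^{-3}\sigma). \tag{11}$$

Now let $t=Q^{-1}(a/\lambda)\sim\sqrt{2\ln\lambda}$ and $b=\lambda\sigma t$. We will use the fact that $Q(t+o(1/t))\sim Q(t)$.

To bound $P_\infty$, choose $b_0=2\sigma_0\sqrt{\ln\lambda}$ and $b_i=2\sigma_i\sqrt\lambda$ for $i\in\mathcal K$. The probability that any of these thresholds is exceeded is $O(\lambda^{-2})$, and their sum is $O(\sigma\ln^{3/2}\lambda)$. Dividing the rest of $b$ equally gives $b_i=\sigma(t-o(1/t))$ on $\mathcal J$.

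Extend the Gaussian vector by a coordinate $\xi_*$ corresponding to $\chi$. By (10), $\xi_i\le\xi_*+\lambda^{-2}\sigma$ for all $i\in\mathcal J$, except with probability at most $\lambda e^{-c\lambda^2}$. Thus

$$P_\infty(b)\le Q\big(t-o(1/t)\big)+O(\lambda^{-2})=\frac{a+o(1)}\lambda .$$

To bound $\Pi_\infty$, consider any split $b_i=\sigma_it_i$ with $\prod_i(1-Q(t_i))\ge1/\lambda$. Every $t_i$ is then at least $-T$, where $T=\sqrt{2\ln\lambda}$. Therefore

$$\sum_{i\in\mathcal J}\sigma_i(t_i+T)\le b+T\sum_i\sigma_i=\lambda\sigma(t+T)+O(\sigma\ln^{3/2}\lambda).$$

By (10), the average of $t_i$ over $\mathcal J$ is at most $t+o(1/t)$. Since $1-Q$ is increasing and log-concave,

$$\prod_i(1-Q(t_i))\le\big[1-Q(t+o(1/t))\big]^\lambda\to e^{-a}.$$

All other splits have a product below $1/\lambda$, so the claim follows. ∎

The normal approximation of [4, Section IV-B] minimizes a sum of Gaussian tails, so asymptotically it is at least $\Pi_\infty(b)$. On these channels it too overestimates the best error rate by a factor of order at least $\lambda$.

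## V. Numerical Comparison

Table I evaluates the exact expressions for the code of Proposition 1.

**Table I.** The scheme $(\lambda,N_1,R)=(1,2,3/4)$ over the BEC.

| Erasure probability | Converse claimed in [4] | Actual $P_e$ | Lower bound of Corollary 1 |
|---|---|---|---|
| 0.1 | $2.784\cdot10^{-2}$ | $2.709\cdot10^{-2}$ | $2.605\cdot10^{-2}$ |
| 0.01 | $2.980\cdot10^{-4}$ | $2.970\cdot10^{-4}$ | $2.960\cdot10^{-4}$ |

The BEC experiment of [4, Section V] uses $\lambda=3$ and $N_1=128$. By Corollary 1, the converse curve plotted there becomes a valid lower bound after multiplication by $1-1.155\sqrt{\Pi_c}$. This lowers it by less than $3.7\%$ at $\Pi_c=10^{-3}$, and by less than $0.37\%$ at $\Pi_c=10^{-5}$. The conclusions drawn from that curve at low error rates therefore stand.

## VI. Conclusion

The product of the stage error probabilities is not a converse for concatenated polar codes. On the BEC it is an upper bound, and its largest possible excess over the true error rate is of order $\Pi^{3/2}$, uniformly in the depth and the outer codes. On suitable BSCs it exceeds the best error rate by a factor of order $\lambda$.

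We do not know whether order $\lambda$ is the largest possible factor over all BMS channels. The constant $C$ in Theorem 1 comes partly from a compactness argument, so the explicit constant $0.385\lambda$ is the one to use at small depths.

## Appendix A: Proof of Lemma 1

Let $p=1/\beta$ and $q=1/(1-\alpha)$, so that $p<2<q$. Let $Tg=\mathbb E[g(Y_1)\mid U_1]$. By Hölder duality, the lemma states that $\|T^{\otimes n}g\|_q\le\|g\|_p$ for $g\ge0$.

First let $n=1$, and put $(a_0,a_1,a_2)=(\bar z^2,2z\bar z,z^2)$. By homogeneity and continuity we may take $f=(1,e^x)$ and $g=(1,e^y)$. We must show that

$$\Gamma(x,y)=\alpha\ln\big(a_0+\bar a_0e^{x/\alpha}\big)+\beta\ln\big(\bar a_2+a_2e^{y/\beta}\big)-\ln\big(a_0+a_1e^x+a_2e^{x+y}\big)$$

is nonnegative. Differentiation shows that $\partial_x\Gamma$ has the sign of $x-\phi(y)$ and $\partial_y\Gamma$ has the sign of $y-\psi(x)$, where

$$\phi(y)=\frac\alpha{1-\alpha}\ln\frac{a_1+a_2e^y}{a_1+a_2},\qquad\psi(x)=\frac\beta{1-\beta}\ln\frac{a_0+a_1}{a_0e^{-x}+a_1}.$$

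Hence

$$J(y)\triangleq\min_x\Gamma(x,y)=\Gamma(\phi(y),y)=\ln\|g\|_p-\ln\|Tg\|_q,$$

and $J'$ has the sign of $d(y)=y-\psi(\phi(y))$. Moreover,

$$1-d'(y)=\frac{\alpha\beta}{(1-\alpha)(1-\beta)}\cdot\frac{a_2e^y}{a_1+a_2e^y}\cdot\frac{a_0}{a_0+a_1e^{\phi(y)}}.$$

Since $\phi$ is convex, the right side is strictly log-concave. So $d'$ has at most two zeros.

Clearly $J(0)=d(0)=0$. For $z\ne1/2$ there is a second such point. The definitions of $\alpha$ and $\beta$ give

$$e^{4\alpha\tau}=\frac{\bar z}{2z^2},\qquad e^{4\beta\tau}=\frac{2\bar z^2}z,\qquad e^{4(1-\alpha)\tau}=2\bar z,\qquad e^{4(1-\beta)\tau}=\frac1{2z}.$$

At $(x^*,y^*)=(4\alpha\tau,4\beta\tau)$, the fractions inside the logarithms of $\phi$ and $\psi$ equal $2\bar z$ and $1/(2z)$. Thus $\phi(y^*)=x^*$, $\psi(x^*)=y^*$ and $d(y^*)=0$. The three arguments of the logarithms in $\Gamma$ equal $2\bar z^2/z$, $2\bar z$ and $2\bar z^2/z$. Therefore

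$$J(y^*)=(\alpha-1)\,4\beta\tau+\beta\,4(1-\alpha)\tau=0.$$

By Rolle's theorem, $d$ has a third zero between $0$ and $y^*$. The two zeros of $d'$ then lie strictly between these three points. Consequently $d$ has no other zeros, and it changes sign at each of the three. Since $\psi$ is bounded above, $d(y)>0$ for large $y$. The signs of $J'$ are therefore $-,+,-,+$, and $J$ attains its minimum, zero, at $0$ and $y^*$. The case $z=1/2$ follows by continuity. (A nonconstant extremizer also occurs in the sharp inequality for a single biased bit [15].)

For every $z$, $d(y)$ has the sign of $y$ when $|y|$ is large, because $\psi$ is bounded above and $\phi$ is bounded below. Hence $J(\pm\infty)>0$, that is,

$$\|Tg\|_q<\|g\|_p\quad\text{when }g\text{ is the indicator of }0\text{ or of }1. \tag{12}$$

The extension to $n>1$ is the standard tensorization argument [16]. Let $T'=T^{\otimes(n-1)}$ act on the last $n-1$ coordinates. Let subscripts 1 and 2 denote norms over the first coordinate and over the rest. Then

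$$\|T^{\otimes n}g\|_q\le\big\|\,\|T'g\|_{p,1}\big\|_{q,2}\le\big\|\,\|T'g\|_{q,2}\big\|_{p,1}\le\|g\|_p. \tag{13}$$

The three steps use the case $n=1$, Minkowski's inequality in $L^{q/p}$, and induction. ∎

## Appendix B: Proof of Lemma 2

Fix $v$, and let $D=B_{v-}$ and $z=z_v$. In this appendix and the next, $u$ is a node in the subtree rooted at $v+$, and its depth is measured from $v+$.

Suppose that a set $\mathcal U$ meets every path from $v+$ to a leaf exactly once. Then $\sum_{u\in\mathcal U}\mathbf 1_{B_u}-\mathbf 1_{B_{v+}}$ is increasing. As in [17], Harris' inequality gives

$$\gamma_v\le\sum_{u\in\mathcal U}\operatorname{Cov}(\mathbf 1_D,\mathbf 1_{B_u}). \tag{14}$$

Let $\pi_u$ be the conditional probability, given $X_{v-}$, that the first entry of $X_u$ equals 1. Let $w_u=z_u\bar z_u$. With $\pi_u'$ an independent copy of $\pi_u$, the laws satisfy

$$\pi_{v+}=\frac z{2-z}\cdot\mathrm{Bernoulli}\big(z(2-z)\big),\qquad\pi_{u+}=\pi_u\pi_u',\qquad\bar\pi_{u-}=\bar\pi_u\bar\pi_u'. \tag{15}$$

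**Lemma 5.** *Let $1<p\le2\le q$, and suppose that $\|a+\pi_u-z_u\|_q^2\le a^2+\nu$ for all real $a$. If $\kappa\triangleq\nu\big/\big((p-1)w_u^{2/p}\big)\le1$, then*

$$\operatorname{Cov}(\mathbf 1_D,\mathbf 1_{B_u})\le\sqrt\kappa\,\Pr(D)^{1-1/q}\,s_u^{1/p}.$$

*Proof.* Expand $g_u$ as in (2). Conditioning on $X_{v-}$ replaces the entries of $X_u$ by independent copies of $\pi_u$. If $G_0,G_1$ are independent of such a copy $\pi$, then

$$\|G_0+(\pi-z_u)G_1\|_q^2\le\|G_0^2+\nu G_1^2\|_{q/2}\le\|G_0\|_q^2+\nu\|G_1\|_q^2 .$$

Induction on the number of entries, followed by (2), gives

$$\big\|\mathbb E[g_u\mid X_{v-}]-\mathbb Eg_u\big\|_q^2\le\sum_{S\ne\emptyset}(\nu/w_u)^{|S|}\hat g_u(S)^2\le\kappa\|g_u\|_p^2\le\kappa s_u^{2/p}.$$

The covariance is the inner product of $g_{v-}$ with $\mathbb E[g_u\mid X_{v-}]-\mathbb Eg_u$. Hölder's inequality completes the proof. ∎

For $q=2$ we may take $\nu=\operatorname{Var}\pi_u$. Define

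$$r_u=\frac{\operatorname{Var}\pi_u}{w_u}\le1,\qquad\Lambda_u=\frac{\operatorname{Var}\pi_u}{w_u^{3/2}},\qquad y_u=\frac{\operatorname{Var}\pi_u}{w_u^2}.$$

By (15), $\operatorname{Var}\pi_{u+}=2z_u^2\operatorname{Var}\pi_u+(\operatorname{Var}\pi_u)^2$, and the same holds for $u-$ with $\bar z_u$ in place of $z_u$. This has the form of the covariance recursion in [8]. Normalization by a power of $w_u$ is familiar from scaling analysis [18]. We obtain

$$\Lambda_{u+}=F(z_u,\Lambda_u)\Lambda_u,\qquad\Lambda_{u-}=F(\bar z_u,\Lambda_u)\Lambda_u,\qquad F(x,\Lambda)=\frac{2\sqrt x+\Lambda\bar x^{3/2}}{(1+x)^{3/2}}.$$

The initial value is

$$\Lambda_{v+}=\frac{\sqrt{\bar z}}{(1+\bar z)(1+z)^{3/2}}\le\frac12 .$$

On $[0,1]$ we have $2\sqrt x+\bar x/2\le1+3x/2\le(1+x)^{3/2}$. The first inequality is tight only at $x=1/4$, and the second only at $x=0$. Hence $\theta_0\triangleq\max_xF(x,1/2)$ lies in $[2^{-1/2},1)$, and $\Lambda_u\le\theta_0^t/2$ at depth $t$.

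Since $\gamma_v\le s_v$, we may assume that $k$ is large. Let $y_*=\theta_0^{k/20}$. On each path from $v+$, stop at the first node with $y_u\le y_*$. Call a node live if no stop occurs at or above it. We apply (14) to the set of stopped nodes and live leaves.

For a stopped node, use Lemma 5 with $q=2$ and $p=1+1/k$, so that $\kappa\le ky_*\le1$. There are at most $2^k$ stopped nodes. By concavity, their total contribution is at most

$$\sqrt{ky_*\Pr(D)}\,\sum_us_u^{k/(k+1)}\le2\sqrt{ky_*\min(1,s_v)}\;s_v^{k/(k+1)}\le2\sqrt{ky_*}\,s_v .$$

A live node of depth at least $k/10$ has $\Lambda_u\le\theta_0^{k/10}$ and $\sqrt{w_u}=\Lambda_u/y_u\le\theta_0^{k/20}$. As $x\bar x$ and $\Lambda$ tend to zero, $F(x,\Lambda)^2+F(\bar x,\Lambda)^2$ tends to $1/2$. So for large $k$ such a node satisfies $\Lambda_{u-}^2+\Lambda_{u+}^2\le0.6\Lambda_u^2$. Using $r_u=\Lambda_u^2/y_u$ and $1/y_*\le2^{k/40}$, we get

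$$\sum_{\text{live leaves}}r_u\le2^{k/40}\,2^{\lceil k/10\rceil}\,0.6^{\,k-1-\lceil k/10\rceil}\le C\cdot0.7^k .$$

By Lemma 5 with $p=q=2$ and the Cauchy–Schwarz inequality, the live leaves contribute at most

$$\sum_u\sqrt{r_u\Pr(D)s_u}\le C\cdot0.7^{k/2}s_v.$$

Adding the two contributions proves Lemma 2. ∎

## Appendix C: Proof of Lemma 3

Write $s=s_v$. By (5), we may assume that $k$ is large. If $s\ge\theta^k$, Lemma 2 gives $\gamma_v\le C\theta^{k/2}s^{3/2}$. So assume that $s<\theta^k$.

Complementing all bits exchanges AND with OR and $z$ with $\bar z$. It reverses the monotonicity of all events together, so (14) is unaffected. We may thus assume that $z\le1/2$. Let $z_0$ be a small absolute constant, determined by Case 2.

*Case 1: $z\ge z_0$.* We show that one more polarization step strictly improves Lemma 1. Let $p,q,T$ be as in Appendix A, and let $u$ be a child of $v+$. For $t\in[-1,1]$, let $g=(1-t,1+t)$ be a function of one entry of $X_u$. View it as a function $G$ of two entries of $X_{v+}$, and define

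$$K(z,t)=\ln\|G\|_p-\ln\|T^{\otimes2}G\|_q .$$

We claim that $K>0$ for $t\ne0$. The operator $T$ is invertible. So if the $2\times2$ matrix $G$ is invertible, the rows of $T'G$ are not proportional, and Minkowski's inequality in (13) is strict. If $G$ is singular and $t\ne0$, then $G$ is a multiple of a product of two indicators, and (12) applies.

Near $t=0$, uniformly for $z\in[z_0,1/2]$,

$$K(z,t)=2w_ut^2\big[(p-1)-(q-1)r_u\big]+O(|t|^3).$$

The same expansion, applied to Lemma 1 with $n=1$, shows that $p-1\ge(q-1)r$, where $r=r_{v+}=z\bar z/((1+z)(2-z))\in(0,1)$. The variance recursion gives

$$r_u=r\,\frac{2x+r\bar x}{1+x}<r,\qquad x\in\{z^2,1-z^2\}.$$

So the bracket is positive, and compactness yields $K\ge ct^2$ on $[z_0,1/2]\times[-1,1]$.

On the same set, for $1\le p'\le2$,

$$\frac{\partial}{\partial p'}\ln\|g\|_{p'}\le\frac{\operatorname{Var}(g^{p'})}{(\mathbb Eg^{p'})^2}\le Ct^2 .$$

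Hence $\|T^{\otimes2}G\|_q\le\|g\|_{p'}$ with $1/p'=\beta+c$, for a small constant $c$. Tensorizing over the entries of $X_u$ as in (13) gives $\Pr(D\cap B_u)\le s^{3/2+c}$. Summing over the two children,

$$\gamma_v\le2s^{3/2+c}\le2\theta^{ck}s^{3/2}.$$

*Case 2: $z<z_0$.* Let

$$\ell=\log\frac1z,\qquad q=\frac{3\ell}2,\qquad\frac1p=\frac12+\frac{1.1}q,\qquad m=\min\Big\{k-1,\Big\lfloor\frac\ell{100}\Big\rfloor-1\Big\}.$$

Thus $z^{1/q}=2^{-2/3}$. We consider nodes $u$ of depth $t\le m$. All $o(1)$ terms tend to zero with $z$, uniformly over these nodes.

Let $\omega_u=\Pr(\pi_u\ne0)\ge z_u$. It is at most $2z$ at $v+$, is squared by a plus step, and is at most doubled by a minus step. Hence $\omega_u\le z^{0.99}$. If the path from $v+$ to $u$ contains a plus step, then $\omega_u\le z^{1.98}\le2^{-q}$.

We track $M_u=\|\pi_u\|_q/z_u^{1/p}$, using (15).

1. At $v+$ we have $M_{v+}=2^{-0.2}+o(1)\le0.9$.

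2. A plus step gives $M_{u+}=M_u^2$.

3. Suppose that $u$ is reached by $t\ge1$ minus steps only. Then $\pi_u\le\frac z{2-z}B$, where $B$ is binomial with mean at most $z^{0.99}$. Therefore
$$\mathbb EB^q\le\sum_{j\ge1}\frac{(j\,2^{-0.66j})^q}{j!}\le e\cdot0.802^q .$$
As $z_u=(1-o(1))2^tz^2$, it follows that $M_u\le1.12\cdot2^{-t/2}\le0.9^{t+1}$.

4. Suppose that the path to $u$ contains a plus step. Separating the event that $\pi_u$ and $\pi_u'$ are both nonzero,
$$\mathbb E(\pi_u+\pi_u')^q\le(2+2^q\omega_u)\,\mathbb E\pi_u^q\le3\,\mathbb E\pi_u^q .$$
As $z_{u-}=(2-o(1))z_u$, it follows that $M_{u-}\le0.72M_u$.

By induction, $M_u\le0.9^{t+1}$ at depth $t$. The sum $\Sigma_t$ of $M_u^2$ over depth $t$ therefore satisfies

$$\Sigma_{t+1}\le(0.72^2+0.81^{t+1})\Sigma_t+2^{-t},$$

and so $\Sigma_m\le C\cdot0.6^m$.

Next we verify the hypothesis of Lemma 5 with $\nu=84\|\pi_u\|_q^2$. Let $\Delta=(\pi_u-z_u)/\|\pi_u\|_q$. Then $\mathbb E\Delta=0$ and $\|\Delta\|_q\le2$. By Hölder's inequality, $\mathbb E\Delta^2\le\omega_u^{1-2/q}\le(2/3)^{q-2}$.

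For $|a|\le20$ we have $\|a+\Delta\|_q^2\le(|a|+2)^2\le a^2+84$. For $|a|>20$ we use

$$|1+x|^q\le1+qx+\tfrac{q^2}2x^2(1+|x|)^{q-2},\qquad 1+|x|\le\max\{5/4,\,5|x|\}.$$

For large $q$ these give

$$\mathbb E\Big|1+\frac\Delta a\Big|^q\le1+\frac{q^2}{2a^2}\Big[\Big(\frac56\Big)^{q-2}+2^{4-q}\Big]\le1+\frac q{2a^2}\le\Big(1+\frac1{a^2}\Big)^{q/2}.$$

Thus $\|a+\Delta\|_q^2\le a^2+1$ in this range, and the hypothesis holds.

At depth $m$ we now have $\kappa\le100M_u^2\le1$, since $m$ is large when $k$ is large and $z_0$ is small. By (14), Lemma 5 and the Cauchy–Schwarz inequality,

$$\gamma_v\le10\,s^{1-1/q}\sum_uM_us_u^{1/p}\le10\sqrt{\Sigma_m}\;s^{3/2+0.1/q}\le Ce^{-c(m+k/\ell)}s^{3/2}.$$

The last step uses $s<\theta^k$. Finally, either $m=k-1$ or $m\ge\ell/200$. In both cases $m+k/\ell\ge c\sqrt k$, which proves the lemma. ∎
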